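\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\SET}{\mathrm{SET}}
\DeclareMathOperator{\expect}{E}
\DeclareMathOperator{\prob}{P}

\begin{document}

\title[A Sharp Bound for a Second Functional in Sequence Alignment]{A Sharp Bound on the Convergence Rate of a Second Functional in Optimal Sequence Alignment under Positive Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60F10; Secondary 60F15, 60K35, 92D20}
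\keywords{Sequence alignment, convex geometry, large deviations, Brownian last passage percolation}

\begin{abstract}
Two independent i.i.d.\ words of length $n$ are aligned optimally for a scoring function $S$, and the alignments are evaluated with a second function $T$. Under a curvature condition that holds for almost all $(S,T)$, Hauser, Matzinger and Popescu bounded the largest deviation $D_n$ of the $T$-score by $O(n^{3/4}(\ln n)^{1/4})$ and asked for a lower bound. Under this condition we prove $\prob[D_n>Aun^{3/4}]\le 3e^{-u^4}$ for all $n,u\ge1$, with $A$ a constant, and $D_n=O(n^{3/4}(\ln\ln n)^{1/4})$ almost surely. On every alphabet with at least three letters we exhibit a special family of functions $S$ for which, for almost every $T$, the condition holds and both bounds are attained up to constants. For this family $D_n/n^{3/4}$ converges in law to an explicit multiple of $|\zeta|^{1/2}$, with $\zeta$ standard normal. For randomly chosen $S$ and $T$ we prove a lower bound of order $n^{1/2}$ in probability. The exact order for a fixed typical $S$ remains open.
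\end{abstract}

\maketitle

\section{Introduction and Main Results}

Genes and texts are commonly compared by inserting gaps so as to maximise a score. The maximal score is only one of the statistics that this procedure yields. The number of gaps in an optimal alignment is another, and so is the number of identical letter pairs. Each of these is the total score of the alignment relative to a second scoring function. To use such a statistic in a test of relatedness, one has to know how much it fluctuates when the two sequences are independent.

Hauser and Matzinger \cite{HM} proved a law of large numbers for these statistics, for almost every choice of the first scoring function. Hauser, Matzinger and Popescu \cite{HMP} showed that under a curvature condition the deviation is at most of order $n^{3/4}(\ln n)^{1/4}$, and they posed the problem of proving a lower bound. We ask what the best bound is that the curvature condition permits. On alphabets with at least three letters we answer this question up to constant factors, at every confidence level and also in the almost sure sense. We first fix the notation, which is mostly that of \cite{HMP}.

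\subsection{Alignments with Gaps}
Let $\cA$ be a finite alphabet, let $G$ be a gap symbol, and put $\cA^*=\cA\cup\{G\}$. We write $[1,n]=\{1,\dots,n\}$ and $\NN=\{0,1,\dots\}$. An \emph{alignment} $\pi$ of two words $x_{[1,n]}$ and $y_{[1,m]}$ is a choice of equally many positions $i_1<\dots<i_r$ in $[1,n]$ and $j_1<\dots<j_r$ in $[1,m]$. The letter $x_{i_\ell}$ is \emph{paired} with $y_{j_\ell}$, and every other letter is aligned with $G$. An alignment can be drawn as a lattice path from $(0,0)$ to $(n,m)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$, the diagonal steps being the pairs.

\subsection{Scoring Functions and Optimal Alignments}
A \emph{scoring function} is a map $R:\cA^*\times\cA^*\to\RR$ with $R(G,G)=0$. It is \emph{symmetric} if $R(a,b)=R(b,a)$ for all $a,b$. We write $\|R\|=\max|R(a,b)|$, and $|R|_2$ for the Frobenius norm. The gain from pairing two letters $a,b\in\cA$ is
\[
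\bar R(a,b):=R(a,b)-R(a,G)-R(G,b),
\]
so that the \emph{total score} of $\pi$ is
\begin{equation}\label{total}
R_\pi=\sum_{\ell=1}^r\bar R(x_{i_\ell},y_{j_\ell})+\sum_{i=1}^nR(x_i,G)+\sum_{j=1}^mR(G,y_j).
\end{equation}
The alignments that maximise $R_\pi$ are called \emph{$R$-optimal}.

\subsection{Random Sequences}
Let $X_i,Y_j$ $(i,j\in\ZZ)$ be i.i.d.\ letters, each letter of $\cA$ having positive probability. Let $L_{n,R}$ be the optimal score of $X_{[1,n]}$ and $Y_{[1,n]}$, and let $\nu^*_{n,R}$ be the set of their $R$-optimal alignments. By superadditivity \cite{CS}, $\expect L_{n,R}/n$ converges to a constant $\lambda_R$. As a function of $R$, this constant is convex, positively homogeneous and Lipschitz.

\subsection{The Problem Setting}
Given scoring functions $S\neq0$ and $T$, there is a unique compact convex set $\SET_{S,T}\subset\RR^2$ such that
\[
\max_{(x,y)\in\SET_{S,T}}(sx+ty)=\lambda_{sS+tT},\qquad s,t\in\RR.
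\]
It is the limit of the convex hull of the points $(S_\pi/n,T_\pi/n)$, see \cite{HM,HMP}. Let $(x_0,y_0)$ be a point of this set with maximal first coordinate $x_0=\lambda_S$. Our \emph{curvature condition} is that for some $\kappa>0$,
\begin{equation}\label{curv}
x\le x_0-\frac\kappa2(y-y_0)^2,\qquad\forall\,(x,y)\in\SET_{S,T}.
\end{equation}
If the maximiser is unique and this inequality holds near it, then by compactness \eqref{curv} holds with a possibly smaller $\kappa$. The local inequality is the form in which positive curvature is used in \cite{HMP}. Maximising over $y$ in one direction, and taking $t=\kappa(y-y_0)$ in the other, shows that \eqref{curv} is equivalent to
\begin{equation}\label{dual}
\lambda_{S+tT}\le x_0+ty_0+\frac{t^2}{2\kappa},\qquad\forall\,t\in\RR.
\end{equation}
We say that $\partial\SET_{S,T}$ \emph{has curvature} $\kappa_*$ at $(x_0,y_0)$ if near this point it is given by $x=x_0-(\kappa_*/2+o(1))(y-y_0)^2$. The deviations to be studied are
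\[
D_n^\pm:=\max_{\pi\in\nu^*_{n,S}}\pm(T_\pi-ny_0),\qquad D_n:=\max(D_n^+,D_n^-).
\]

\subsection{Statement of the Main Results}
Our upper bound has no logarithmic factor and does not require symmetry.

\begin{theorem}\label{t:1}
There is an absolute constant $C_*$ with the following property. Let $S\ne0$ and $T$ satisfy \eqref{curv}, and put $A=C_*(\sqrt{\|S\|/\kappa}+\|T\|)$. Then for all $n\ge1$ and $u\ge1$,
\begin{equation}\label{tail}
\prob\Bigl[\max_{m\le n}D_m>Au\,n^{3/4}\Bigr]\le3e^{-u^4}.
\end{equation}
Furthermore,
\[
\limsup_{n\to\infty}\frac{D_n}{n^{3/4}(\ln\ln n)^{1/4}}\le2A\qquad\text{a.s.}
\]
\end{theorem}

Our main result is that these bounds are attained. Let $\cB\subsetneq\cA$ contain at least two letters, and put $\rho=\prob[X_1\in\cB]$. Call a symmetric scoring function $S$ \emph{$\cB$-counting} if there is $f:\cB\to(0,\infty)$ such that
\[
\bar S(a,b)=f(a)+f(b)\quad\text{on }\cB^2,\qquad\bar S<0\quad\text{on }\cA^2\setminus\cB^2.
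\]
Let $U,V$ be independent, each with the law of $X_1$ given $X_1\in\cB$. For symmetric $T$ and $a,b\in\cB$ define
\begin{equation}\label{tau}
\tau(a,b)=T(a,b)-\expect T(a,V)-\expect T(U,b)+\expect T(U,V),
\end{equation}
and let $\sigma^2=\expect\tau(U,V)^2$. We have $\sigma>0$ for all $T$ outside a proper linear subspace.

\begin{theorem}\label{t:2}
Let $S$ be $\cB$-counting, let $T$ be symmetric with $\sigma>0$, and put
\[
\theta=2\sigma\sqrt\rho\,\bigl(2\rho(1-\rho)\bigr)^{1/4}.
\]
\begin{enumerate}
\item[(a)] The maximiser $(x_0,y_0)$ is unique, \eqref{curv} holds for some $\kappa>0$, and $\partial\SET_{S,T}$ has curvature $\kappa_*=4\min f/(\alpha^2\sigma^2\rho)$ at $(x_0,y_0)$. Here $\alpha\in[2,\infty)$ is an absolute constant.
\item[(b)] Each of $D_n^+/n^{3/4}$, $D_n^-/n^{3/4}$ and $D_n/n^{3/4}$ converges in law to $\theta|\zeta|^{1/2}$, where $\zeta$ is standard normal, and
\[
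\limsup_{n\to\infty}\frac{D_n}{n^{3/4}(\ln\ln n)^{1/4}}=2^{1/4}\theta\qquad\text{a.s.}
\]
\item[(c)] There are $c,C>0$ such that for all large $n$ and all $1\le u\le cn^{1/4}$,
\[
\prob\bigl[D_n\ge u\,n^{3/4}\bigr]\ge e^{-Cu^4}.
\]
\end{enumerate}
\end{theorem}

Since $D_n\le4\|T\|n$, part (c) covers the whole range of $u$ up to a constant factor. For an example, take uniform letters in $\{-1,0,1\}$ and gap scores zero. Let $S(a,b)=1$ if $ab\ne0$ and $S(a,b)=-1$ otherwise, and let $T(a,b)=ab$. Then $y_0=0$, and $D_n/n^{3/4}$ converges in law to $\frac43|\zeta|^{1/2}$.

Part (c) also entails a correction. Theorem 1.1 in the 2014 arXiv version of \cite{HMP} bounds $D_n$ by a multiple of $n^{3/4}(\ln n)^{1/4}$ with failure probability $3n^{-\ln n}$. With its hypotheses read as conditions on $\SET_{S,T}$, as in its proof, this is too strong: by (c), the failure probability at that level can exceed a fixed negative power of $n$. The probability $3n^{-\ln n}$ is obtained from \eqref{tail} with $u=\sqrt{\ln n}$.

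The $\cB$-counting functions form a null set, and they have many optimal alignments. The last theorem treats the random scoring functions of \cite{HMP}, for which ties do not affect the $T$-score.

\begin{theorem}\label{t:3}
Let $|\cA|\ge2$. Let $S$ and $T$ be uniform on the Frobenius unit sphere of symmetric scoring functions, independently of each other and of the letters. Probabilities below refer to all of this randomness.
\begin{enumerate}
\item[(a)] Almost surely \eqref{curv} holds for some $\kappa>0$, so that Theorem \ref{t:1} applies conditionally on $(S,T)$, and all $\pi\in\nu^*_{n,S}$ have the same $T$-score.
\item[(b)] We have $\lim_{\epsilon\to0}\limsup_{n\to\infty}\prob[D_n\le\epsilon\sqrt n]=0$. This fails if $\sqrt n$ is replaced by any sequence $a_n$ with $a_n/\sqrt n\to\infty$.
\item[(c)] If $|\cA|\ge3$, then $\liminf_{n\to\infty}n^{1/4}\prob[D_n\ge u\,n^{3/4}]>0$ for every $u>0$.
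\end{enumerate}
\end{theorem}

We do not determine the order of $D_n$ for a fixed typical $S$, and we do not know whether the exponent $3/4$ is attained on two letters.

The exponent in Theorem \ref{t:2} arises as follows. The numbers of $\cB$-letters in the two words differ by some $k$ of order $\sqrt n$. An $S$-optimal alignment must leave $k$ of these letters unpaired, and it has much freedom in choosing them. By placing $k$ gaps well one gains a $T$-score of order $\sqrt{nk}$, which is $n^{3/4}$. Every further gap has a fixed cost in $S$-score, and this produces the curvature.

The closest earlier work on this mechanism is by Duan, Matzinger and Popescu \cite{DMP}. They noted a binary scoring function whose optimal score is the minimum of two letter counts and whose optimal alignments are far from unique. They also split off the additive part of a scoring function, and related alignments with a prescribed small number of gaps to Brownian last passage percolation. We use both ideas, but need the Brownian asymptotics for all $k=o(n)$ and for gaps in both words. In the proof of Theorem \ref{t:1}, the comparison of $S$ with $S\pm hT$ is that of \cite{HMP}.

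\section{Preliminary Results and their Proofs}

We use the bounded differences inequality in the following form, see \cite{McD}.

\begin{theorem}\label{t:McD}
Let $F$ be a function of at most $N$ independent random variables that changes by at most $a$ when one of them is changed. Then $\expect e^{s(F-\expect F)}\le e^{s^2a^2N/8}$ for all $s\in\RR$. Consequently $\operatorname{Var}F\le a^2N/4$ and $\prob[F-\expect F\ge x]\le e^{-2x^2/(a^2N)}$ for $x\ge0$, and any $J$ such functions satisfy
\begin{equation}\label{max}
\expect\max_{j\le J}(F_j-\expect F_j)\le a\sqrt{N\ln J}.
\end{equation}
\end{theorem}

The first three lemmas compare $L_{n,R}$ with $n\lambda_R$. The bounds on $n\lambda_R-\expect L_{n,R}$ in \cite{Al94,HM,HMP,LMT} are of order $\sqrt{n\ln n}$. We need the order $\sqrt n$, and so we include a proof.

Assume $\|R\|\le1$. For $\bu\le\bv$ in $\ZZ^2$, ordered coordinatewise, let $L(\bu,\bv)$ be the optimal score of $X_{u_1+1}\dots X_{v_1}$ and $Y_{u_2+1}\dots Y_{v_2}$. Put $\mu(\bv)=\expect L(0,\bv)$, and let $|\bv|=v_1+v_2$ denote the coordinate sum. The score $L$ is superadditive under concatenation, and it changes by at most $2$ when a letter is changed or appended. Hence
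\[
g(\bv):=\lim_{N\to\infty}\mu(\lfloor N\bv\rfloor)/N
\]
exists on $\RR_+^2$. It is concave, positively homogeneous and $2$-Lipschitz in each coordinate. Moreover $g\ge\mu$ on $\NN^2$ and $g(1,1)=\lambda_R$.

\begin{lemma}\label{l:window}
For $\ba\le\bb$ in $\ZZ^2$,
\[
\expect\max_{\ba\le\bu\le\bv\le\bb}\bigl[\mu(\bu-\ba)+L(\bu,\bv)+\mu(\bb-\bv)\bigr]\le\mu(\bb-\ba)+16\sqrt{|\bb-\ba|}.
\]
\end{lemma}

\begin{proof}
Let $F=L(\ba,\bb)-\mu(\bb-\ba)$, so that $\expect F^2\le|\bb-\ba|$. Condition the inequality $L(\ba,\bu)+L(\bu,\bv)+L(\bv,\bb)\le L(\ba,\bb)$ on the letters used by $L(\bu,\bv)$. This bounds the bracket by $\mu(\bb-\ba)$ plus the conditional expectation of $F$.

That conditional expectation is a composition of four averaging operators: over the $X_i$ with $i\le u_1$, over the $X_i$ with $i>v_1$, and likewise for $Y$. As its index varies, each of them generates a forward or backward martingale. The associated maximal operator is monotone on nonnegative functions, and it has $L^2$-norm at most $2$ by Doob's inequality. Composing the four maximal operators, as in Cairoli's inequality \cite{Ca}, gives the factor $16$.
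\end{proof}

The next proof passes from a concave majorant of $\mu$ to $\mu$ itself by induction on the scale, an idea of Alexander \cite{Al97}. The logarithm is avoided by grouping the endpoints of path segments into cells whose width is adapted to $g$. For a coarse-graining of this kind in isotropic first passage percolation, see \cite[Section 4]{AB}.

\begin{lemma}\label{l:mean}
The quantity $Q(N):=\max\{g(\bv)-\mu(\bv):\bv\in\NN^2,\ |\bv|\le N\}$ satisfies $Q(N)\le2^{23}\sqrt N$.
\end{lemma}

\begin{proof}
Let $K=2^{15}$, $m\ge1$, $M=Km$ and $\Delta=4Q(m)+2K\sqrt M$.

\emph{Step 1.} Let $\xi$ be a linear form with $\xi\ge g$ on $\RR_+^2$ and with equality at $(x^*,m-x^*)$ for some $x^*\in[0,m]$. We claim that
\begin{equation}\label{Phi}
\Phi:=\min\{(\xi-\mu)(\bv):\bv\in\NN^2,\ |\bv|=M\}\le\Delta.
\end{equation}

The function $\psi(x)=(\xi-g)(x,m-x)$, defined for real $0\le x\le m$, is convex and nonnegative, and it vanishes at $x^*$. If $0<x^*<m$, the slope of $x\mapsto\xi(x,m-x)$ is a supergradient of a $4$-Lipschitz function, so $\psi\le4$ at the integer nearest to $x^*$. Otherwise $x^*$ is itself an integer. Thus the integers at which $\psi\le\sqrt M$ form a nonempty interval $\{l,\dots,l+w-1\}$.

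The real set $\{\psi\le\sqrt M\}$ contains $x^*$ and lies in $(l-1,l+w)$, an interval of length at most $2w$. By convexity, $\psi(x)\ge\sqrt M(|x-x^*|/(2w)-1)$ for all $x$. By homogeneity,
\[
(\xi-g)(x,M-x)\ge\sqrt M\Bigl(\frac{|x-Kx^*|}{2w}-K\Bigr),\qquad0\le x\le M.
\]
For $i\in\ZZ$ let $\bz_i$ be the point with coordinate sum $M$ and first coordinate $iw+2l+w-1$. If $\bz_i\in\NN^2$, then $(\xi-\mu)(\bz_i)\ge\frac12\Phi+\frac12(\xi-g)(\bz_i)$. Since $\sum_ie^{-|i-s|/4}\le10$ for every real $s$, it follows that
\begin{equation}\label{cells}
\sum_{i:\,\bz_i\in\NN^2}\exp\Bigl(-\frac{(\xi-\mu)(\bz_i)}{\sqrt M}\Bigr)\le10\exp\Bigl(\frac K2-\frac\Phi{2\sqrt M}\Bigr).
\end{equation}

For $J\ge1$ let $\bv_J$ have coordinate sum $J(M-2m)$ and first coordinate $\lfloor J(K-2)x^*\rfloor$. Then $(\xi-\mu)(\bv_J)=o(J)$ as $J\to\infty$. A \emph{chain} is a sequence $0=\bu_0\le\dots\le\bu_J=\bv_J$ of lattice points with $|\bu_j|=j(M-2m)$. Splitting a diagonal step into two gap steps costs at most $3$, so some chain satisfies
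\[
L(0,\bv_J)\le3J+\sum_{j=1}^JL(\bu_{j-1},\bu_j).
\]
Give a chain the label $c=(c_j)$, where $c_j$ is the integer part of the first coordinate of $\bu_j/w$. For each label that occurs, let $F_c$ be the maximum of $\sum_jL(\bu_{j-1},\bu_j)-\xi(\bv_J)$ over the chains with that label.

Fix $c$. Let $\ba_j$ have coordinate sum $(j-1)(M-2m)-m$ and first coordinate $c_{j-1}w-l$. Let $\bb_j$ have coordinate sum $j(M-2m)+m$ and first coordinate $c_jw+l+w-1$. For every chain with label $c$, the vectors $\bu_{j-1}-\ba_j$ and $\bb_j-\bu_j$ have coordinate sum $m$ and first coordinate in $\{l,\dots,l+w-1\}$. So they lie in $\NN^2$, and $\xi-\mu\le\sqrt M+Q(m)$ at both. Also $\bb_j-\ba_j=\bz_{c_j-c_{j-1}}$. Applying Lemma \ref{l:window} for each $j$, we obtain
\[
\expect F_c\le\sum_{j=1}^J\Bigl[-(\xi-\mu)(\bz_{c_j-c_{j-1}})+18\sqrt M+2Q(m)\Bigr].
\]

A chain uses each letter once. Hence Theorem \ref{t:McD} applies to $F_c$ with $a=2$ and $N=JM$, and gives $\expect e^{F_c/\sqrt M}\le e^{\expect F_c/\sqrt M+J/2}$. By Jensen's inequality and \eqref{cells},
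\begin{align*}
e^{-o(J)}&\le e^{3J/\sqrt M}\sum_c\expect e^{F_c/\sqrt M}\\
&\le\Bigl[10\exp\Bigl(\frac{K+37}2+\frac{3+2Q(m)-\Phi/2}{\sqrt M}\Bigr)\Bigr]^J.
\end{align*}
The last bracket is therefore at least $1$, and \eqref{Phi} follows.

\emph{Step 2.} Let $\Sigma=\{\bv\in\RR_+^2:|\bv|=M\}$, and let $\eta$ be a linear form that dominates $\mu$ at the lattice points of $\Sigma$. Put $d=\max_\Sigma(g-\eta)$. Applying \eqref{Phi} to $\xi(\bv)=\eta(\bv)+d|\bv|/M$ gives $d\le\Delta$. Hence the least concave majorant of $\mu$ on $\Sigma$ is at least $g-\Delta$.

Every nonzero $\bz\in\NN^2$ can thus be written as $s\bv+s'\bv'$, with $s,s'\ge0$ and lattice points $\bv,\bv'\in\Sigma$, in such a way that
\[
s\mu(\bv)+s'\mu(\bv')\ge g(\bz)-\Delta|\bz|/M.
\]
The remainder $\br=\bz-\lfloor s\rfloor\bv-\lfloor s'\rfloor\bv'$ lies in $\NN^2$ and has $|\br|\le2M$. As $g$ is superadditive, homogeneous and at least $\mu$,
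\[
\mu(\br)\ge g(\br)-Q(2M)\ge(s-\lfloor s\rfloor)\mu(\bv)+(s'-\lfloor s'\rfloor)\mu(\bv')-Q(2M).
\]
Together with $\mu(\bz)\ge\lfloor s\rfloor\mu(\bv)+\lfloor s'\rfloor\mu(\bv')+\mu(\br)$, this yields
\begin{equation}\label{rec}
Q(N)\le\frac NM\bigl(4Q(m)+2K\sqrt M\bigr)+Q(2M).
\end{equation}

\emph{Step 3.} For $N<2^{20}$ the lemma follows from $Q(N)\le2N$. For larger $N$ take $m=\lfloor N/2^{20}\rfloor$, so that $N/64\le M\le N/32$. By \eqref{rec} and induction,
\[
Q(N)\le256\,Q(m)+2^{22}\sqrt N+Q(2M)\le(2^{21}+2^{22}+2^{21})\sqrt N.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:W}
Let $W_n(R)=\max_{0\le m\le n}|L_{m,R}-m\lambda_R|$. There is an absolute constant $C$ such that for every scoring function $R$ and all $n,s\ge1$,
\[
\prob\bigl[W_n(R)>C\|R\|s\sqrt n\bigr]\le e^{-s^2}.
\]
\end{lemma}

\begin{proof}
We may assume $\|R\|=1$. Use Lemma \ref{l:window} with $\ba=\bu=0$, $\bv=(m,m)$ and $\bb=(n,n)$, and bound $\mu(\bb-\bv)$ from below by Lemma \ref{l:mean}. This gives $\expect\max_m(L_{m,R}-m\lambda_R)\le C\sqrt n$.

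For the other sign, the binary expansion of $m$ splits $[1,m]$ into dyadic intervals of distinct lengths $2^j\le n$, and $L_{m,R}$ is at least the sum of the optimal scores on these intervals. There are at most $n2^{-j}$ dyadic intervals of length $2^j$ in $[1,n]$. By Lemma \ref{l:mean} and \eqref{max},
\[
\expect\max_m(m\lambda_R-L_{m,R})\le C\sum_{j:\,2^j\le n}2^{j/2}\Bigl(1+\sqrt{\ln(1+n2^{-j})}\Bigr)\le C'\sqrt n.
\]
So $\expect W_n(R)=O(\sqrt n)$, with an absolute constant. Now apply Theorem \ref{t:McD} to $W_n(R)$ with $a=2$, $N=2n$ and $x=2s\sqrt n$.
\end{proof}

We turn to alignments with few gaps. From now on constants may depend on the letter distribution and on the scoring functions. Let $(U_i)$ and $(V_i)$ be independent i.i.d.\ sequences with the law of $U$, and let $\tau$ be given by \eqref{tau}, with $\sigma>0$. Note that $\expect\tau(a,V)=\expect\tau(U,b)=0$ for all $a,b\in\cB$. Define
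\[
\Gamma(N;k,k')=\max\sum_{i=1}^N\tau(U_{i+p_i},V_{i+q_i}),\qquad\gamma(N;k,k')=\expect\Gamma(N;k,k'),
\]
where the maximum is over integers $0\le p_1\le\dots\le p_N\le k$ and $0\le q_1\le\dots\le q_N\le k'$. Equivalently, it is over the alignments of $U_{[1,N+k]}$ and $V_{[1,N+k']}$ with $N$ pairs. The function $\gamma$ is nonnegative and superadditive in $(N,k,k')$, hence nondecreasing in each variable.

\begin{lemma}\label{l:chain}
We have $\gamma(N;k,k')\le C\sqrt{N(k+k')}$.
\end{lemma}

\begin{proof}
Since $\gamma(N;0,0)=0$ and $\gamma\le CN$, it suffices by monotonicity to treat $1\le k=k'\le N$. We use chaining. Write $p_i=\#\{r:s_r<i\}$ with integer jump times $0\le s_1\le\dots\le s_k\le N$, and do the same for $(q_i)$. Let $2^J\le N/k<2^{J+1}$. For $0\le j\le J$, the level $j$ approximation of an alignment is obtained by rounding its $2k$ jump times down to multiples of $2^{J-j}$. Level $J$ is the alignment itself, and level $j$ determines level $j-1$. The number of level $j$ approximations is at most
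\[
\binom{k2^{j+1}+k}{k}^2\le e^{Ck(j+1)}.
\]

Levels $j$ and $j-1$ differ in at most $2k2^{J-j}\le2^{1-j}N$ of their pairs. The difference of their scores is thus a centred function of at most $2^{3-j}N$ letters, and each letter affects it by at most $4\max|\tau|$. The score at level $0$ is a centred function of $2N$ letters. By \eqref{max},
\[
\gamma(N;k,k)\le C\sum_{j\ge0}\sqrt{2^{-j}Nk(j+1)}\le C'\sqrt{Nk}.\qedhere
\]
\end{proof}

To find the constants, let $B_d$, $d\in\ZZ$, be independent standard Brownian motions. Consider integer-valued step functions $d(s)$, $0\le s\le1$, that start at $0$ and make at most $k$ downward and $k'$ upward unit jumps, possibly simultaneous. Let $\beta(k,k')$ be the expected supremum of $\int_0^1\mathrm dB_{d(s)}(s)$ over these functions. The integral is a finite sum of Brownian increments. Concatenation and Brownian scaling give
\begin{equation}\label{super}
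\sqrt s\,\beta(k,k')+\sqrt t\,\beta(l,l')\le\sqrt{s+t}\,\beta(k+l,k'+l'),\qquad s,t>0.
\end{equation}
By Fekete's lemma, $\alpha:=\lim_k\beta(k,k)/\sqrt k$ exists in $[0,\infty]$. A constant of this kind also occurs in the parabolic Anderson model \cite{CMS}.

By \cite{Ba,GTW}, $\beta(0,k)$ is the mean largest eigenvalue of a $(k+1)\times(k+1)$ GUE matrix with entries of unit variance. Hence $\beta(0,k)/\sqrt k\to2$, and $\alpha\ge2$.

\begin{lemma}\label{l:brown}
The constant $\alpha$ is finite. As $k\to\infty$ and $k/N\to0$,
\[
\gamma(N;0,k)\sim2\sigma\sqrt{Nk},\qquad\gamma(N;k,k)\sim\alpha\sigma\sqrt{Nk}.
\]
\end{lemma}

\begin{proof}
First fix $k$ and $k'$. The vectors $(\tau(U_i,V_{i+d}))_{-k\le d\le k'}$, $i>k$, form a bounded, stationary and finitely dependent sequence. The variables $\tau(U_i,V_j)$ for distinct pairs $(i,j)$ are uncorrelated. By the functional central limit theorem, the interpolated partial sums divided by $\sqrt N$ converge to $(\sigma B_d)_d$. The supremum that defines $\beta(k,k')$ is a Lipschitz functional of the paths in the uniform norm, and its value at the partial sums differs from $\Gamma(N;k,k')$ by $O(1)$. Moreover $\Gamma(N;k,k')/\sqrt N$ is bounded in $L^2$, by Lemma \ref{l:chain} and Theorem \ref{t:McD}. Therefore
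\begin{equation}\label{fixed}
\lim_{N\to\infty}\gamma(N;k,k')/\sqrt N=\sigma\beta(k,k').
\end{equation}
In particular, Lemma \ref{l:chain} shows that $\alpha<\infty$.

Now let $k\to\infty$ and $k/N\to0$. We treat $\gamma(N;k,k)$. For $\gamma(N;0,k)$ one sets all $p_i=0$ below and replaces $\alpha$ by $2$. Fix an integer $K\ge1$.

With $J=\lfloor k/K\rfloor$, superadditivity gives $\gamma(N;k,k)\ge J\gamma(\lfloor N/J\rfloor;K,K)$. By \eqref{fixed}, the lower limit of $\gamma(N;k,k)/\sqrt{Nk}$ is at least $\sigma\beta(K,K)/\sqrt K$, which tends to $\alpha\sigma$ as $K\to\infty$.

For the upper bound take $J=\lceil k/K\rceil$ and $\ell=\lceil N/J\rceil$. Then $\ell\to\infty$, $J\ell\sim N$ and $\gamma(N;k,k)\le\gamma(J\ell;k,k)$. For an alignment with $J\ell$ pairs, record the increments $k_j=p_{j\ell}-p_{(j-1)\ell}$ and $k'_j=q_{j\ell}-q_{(j-1)\ell}$, where $p_0=q_0=0$. There are at most $\binom{k+J}J^2\le(e(K+1))^{2J}$ records. The best score with a given record is at most a sum of $J$ variables, distributed as $\Gamma(\ell;k_j,k'_j)$, that use disjoint sets of letters. By \eqref{max},
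\[
\gamma(N;k,k)\le\max_{\text{records}}\sum_{j=1}^J\gamma(\ell;k_j,k'_j)+C\sqrt{NJ\ln(e(K+1))}.
\]
If $k_j+k'_j\le K^2$, the $j$th term is at most $\sqrt\ell\,(\sigma\beta(k_j,k'_j)+o(1))$, uniformly, by \eqref{fixed}. Otherwise it is at most $C\sqrt\ell\,(k_j+k'_j)/K$, by Lemma \ref{l:chain}. By \eqref{super} and monotonicity, $\sum_j\beta(k_j,k'_j)\le\sqrt J\beta(k,k)$. The sum is therefore at most
\[
\sigma\sqrt{J\ell}\,\beta(k,k)+o(J\sqrt\ell)+2C\sqrt\ell\,k/K.
\]
Both $J\sqrt\ell$ and $\sqrt\ell\,k/K$ are asymptotic to $\sqrt{Nk/K}$. Hence
\[
\limsup\frac{\gamma(N;k,k)}{\sqrt{Nk}}\le\alpha\sigma+C'\sqrt{\frac{\ln(e(K+1))}K},
\]
with $C'$ independent of $K$. Let $K\to\infty$.
\end{proof}

The last lemma moves all gaps onto copies of one letter while disturbing few pairs.

\begin{lemma}\label{l:move}
Fix $a_*\in\cB$. There is $C_0\ge1$ such that, whenever $1\le k\le N$ and $r:=\lceil C_0k\ln(eN/k)\rceil\le N$, the following holds with probability at least $1-N^{-3}$. Every word obtained from $V_{[1,N]}$ by deleting $k$ letters differs in at most $r$ places from a word obtained by deleting $k$ copies of $a_*$.
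\end{lemma}

\begin{proof}
Call a position $i$ \emph{marked} if $V_i=a_*$, and let $q=\prob[V=a_*]$. At most $\binom{N+2k}{2k}\le(2eN/k)^{2k}$ subsets of $[1,N]$ are unions of $k$ or fewer intervals. By the exponential Markov inequality, a given set of at least $r$ positions has fewer than $k$ marked ones with probability at most $e^{k-qr/2}$. Note that $k\ln(eN/k)\ge\ln N$. So if $C_0$ is large, then with probability at least $1-N^{-3}$ every such union of size at least $r$ contains $k$ marked positions. Assume that this event occurs.

Let $P$ be the set of deleted positions, and start with $I=P$. As long as some maximal interval of $I$ contains fewer marked positions than points of $P$, add to $I$ a position adjacent to that interval. Throughout, $I$ has at most $k$ maximal intervals, and none of them contains more marked positions than points of $P$. Before each step $I$ therefore contains fewer than $k$ marked positions, so $|I|<r\le N$ and the step is possible.

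The process stops with $|I|\le r$, and each maximal interval then contains exactly as many marked positions as points of $P$. Delete the marked positions of $I$ instead of $P$. Every letter outside $I$ keeps its place in the shortened word.
\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem \ref{t:1}}

\begin{proof}
Since $D_m\le4\|T\|n$ for $m\le n$, taking $C_*\ge4$ allows us to assume $u\le n^{1/4}$. Let $h>0$, $m\le n$ and $\pi\in\nu^*_{m,S}$. Then $L_{m,S}\pm hT_\pi\le L_{m,S\pm hT}$, and \eqref{dual} gives
\[
\pm h(T_\pi-my_0)\le\frac{nh^2}{2\kappa}+W_n(S\pm hT)+W_n(S).
\]
Apply Lemma \ref{l:W} with $s=u^2$ to $S$, $S+hT$ and $S-hT$. With probability at least $1-3e^{-u^4}$,
\[
\max_{m\le n}D_m\le\frac{nh}{2\kappa}+Cu^2\sqrt n\Bigl(\frac{2\|S\|}h+\|T\|\Bigr).
\]
Choose $h=u\sqrt{\kappa\|S\|}\,n^{-1/4}$ and use $u^2\sqrt n\le un^{3/4}$. This proves \eqref{tail}.

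Now take $n=2^j$ and $u^4=2\ln j$. By the Borel--Cantelli lemma, almost surely $D_m\le A(2\ln j)^{1/4}(2m)^{3/4}$ for all large $j$ and $2^{j-1}<m\le2^j$. Since $\ln j\sim\ln\ln m$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}

\begin{proof}
Let $(U_i)$ and $(V_i)$ be the successive $\cB$-letters of $(X_i)_{i\ge1}$ and $(Y_i)_{i\ge1}$. Let $N_n$ and $N'_n$ count the $\cB$-letters in $X_{[1,n]}$ and $Y_{[1,n]}$. The sequences $(U_i)$ and $(V_i)$ are as in Section 2, and they are independent of these counts. Let $a_*$ minimise $f$, and put $f_*=f(a_*)$.

By symmetry there is a function $\varphi$ with $\bar T(a,b)=\tau(a,b)+\varphi(a)+\varphi(b)$ on $\cB^2$. Extend $f$ and $\varphi$ by zero to $\cA$, and put $w_S=S(\cdot,G)+f$ and $w_T=T(\cdot,G)+\varphi$.

For small $|t|$, including $t=0$, we have $\bar S+t\bar T<0$ outside $\cB^2$. So an $(S+tT)$-optimal alignment pairs only $\cB$-letters. Alignments with this property correspond to alignments of $U_{[1,N_n]}$ and $V_{[1,N'_n]}$. For such an alignment $\pi$, \eqref{total} becomes
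\begin{align}
S_\pi&=\sum_{i=1}^n\bigl(w_S(X_i)+w_S(Y_i)\bigr)-\sum_{\text{unpaired}}f,\label{Spi}\\
T_\pi&=\sum_{i=1}^n\bigl(w_T(X_i)+w_T(Y_i)\bigr)-\sum_{\text{unpaired}}\varphi+\tau_\pi.\label{Tpi}
\end{align}
The second sums run over the unpaired $\cB$-letters of both words, and $\tau_\pi$ is the sum of $\tau$ over the pairs.

\emph{Part (a).} Put $f_t=f+t\varphi$. Let $H_t(N,N')$ be the optimal score of $U_{[1,N]}$ and $V_{[1,N']}$ for pair scores $t\tau$ and gap scores $-f_t$, and let $h(t)=\lim_N\expect H_t(N,N)/N$. Note that $h(0)=0$ and that $H_t$ is Lipschitz in $(N,N')$. By \eqref{Spi}, \eqref{Tpi} and the law of large numbers, for small $|t|$,
\begin{equation}\label{lam}
\lambda_{S+tT}=2\expect w_S(X_1)+2t\expect w_T(X_1)+\rho h(t).
\end{equation}
We claim that
\begin{equation}\label{ht}
h(t)=\Bigl(\frac{\alpha^2\sigma^2}{8f_*}+o(1)\Bigr)t^2,\qquad t\to0.
\end{equation}
Replacing $T$ by $-T$ if necessary, we may take $t>0$. Given $\epsilon>0$, Lemma \ref{l:brown} provides $k_0$ and $\delta>0$ such that
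\[
\bigl|\gamma(N-k;k,k)-\alpha\sigma\sqrt{Nk}\bigr|\le\epsilon\sqrt{Nk},\qquad k_0\le k\le\delta N.
\]

For the upper bound, sort the alignments by the number $k$ of unpaired letters in each word. By \eqref{max},
\[
\expect H_t(N,N)\le\max_{0\le k\le N}\bigl[t\gamma(N-k;k,k)-2k\min_{\cB}f_t\bigr]+C\sqrt{N\ln(N+1)}.
\]
By Lemma \ref{l:chain}, the bracket is $O(\sqrt N)$ for $k<k_0$, and it is negative for $k>\delta N$ once $t$ is small. For the remaining $k$ it is at most
\[
t(\alpha\sigma+\epsilon)\sqrt{Nk}-2k\min_{\cB}f_t\le\frac{(\alpha\sigma+\epsilon)^2t^2N}{8\min_{\cB}f_t}.
\]

For the lower bound, put $s=(\alpha\sigma/(4f_*))^2$ and $k=\lfloor st^2N\rfloor$, with $t$ small and $N$ large. Take an alignment that attains $\Gamma(N-k;k,k)$ and apply Lemma \ref{l:move} to both words. Outside an event of probability $2N^{-3}$, we obtain an alignment whose unpaired letters all equal $a_*$, at a loss of at most $Ck\ln(eN/k)$ in $\tau$-score. Letting $N\to\infty$ gives
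\[
h(t)\ge t^2\bigl[(\alpha\sigma-\epsilon)\sqrt s-2sf_t(a_*)\bigr]-Ct^3\ln(1/t).
\]
Since $\alpha\sigma\sqrt s-2sf_*=\alpha^2\sigma^2/(8f_*)$, this proves \eqref{ht}.

Put $x_0=2\expect w_S(X_1)$ and $y_0=2\expect w_T(X_1)$. By \eqref{lam} and \eqref{ht}, the convex function $\Lambda(t)=\lambda_{S+tT}-x_0-ty_0$ equals $t^2/(2\kappa_*)+o(t^2)$. As it is also Lipschitz, \eqref{dual} holds for some $\kappa>0$. This gives \eqref{curv}, and $(x_0,y_0)$ is the unique maximiser. By convex duality,
\[
x_0-\max\{x:(x,y_0+y)\in\SET_{S,T}\}=\sup_t\,\bigl(ty-\Lambda(t)\bigr).
\]
For small $y\neq0$, the concave function $ty-\Lambda(t)$ vanishes at $t=0$ and is negative at $|t|=4\kappa_*|y|$. The supremum is thus attained where $|t|\le4\kappa_*|y|$, and it equals $\kappa_*y^2/2+o(y^2)$. This proves (a).

\emph{An estimate for the optimal alignments.} Put
\[
k_n=|N'_n-N_n|,\qquad Z_n=\sum_{i=1}^n\bigl(w_T(X_i)+w_T(Y_i)\bigr)-ny_0.
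\]
We claim that for every $\epsilon>0$ there is $\delta\in(0,\min(\rho,1-\rho))$ with the following property. For large $n$, conditionally on any values of $N_n$ and $N'_n$ within $\delta n$ of $\rho n$, with probability at least $1-n^{-2}$ we have, for both signs,
\begin{equation}\label{key}
\Bigl|D_n^\pm\mp Z_n-2\sigma\sqrt{\rho nk_n}\Bigr|\le\epsilon\sqrt{nk_n}+2\sqrt n\ln n.
\end{equation}

By symmetry we may assume $N_n=N$ and $N'_n=N+k$ with $0\le k\le2\delta n$. Every $S$-optimal alignment has $N$ pairs. Otherwise we could add one position to each of its two sets of paired $\cB$-positions, and this would increase \eqref{Spi}. By \eqref{Tpi},
\[
D_n^+-Z_n\le\Gamma(N;0,k)+Ck,
\]
with equality if $k=0$. Conversely, by \eqref{Spi}, an alignment with $N$ pairs whose $k$ unpaired $\cB$-letters all equal $a_*$ is $S$-optimal. For $k\ge1$ and small $\delta$, Lemma \ref{l:move} therefore shows that with probability $1-O(n^{-3})$,
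\[
D_n^+-Z_n\ge\Gamma(N;0,k)-Ck\ln(en/k).
\]
For small $\delta$, both error terms are at most $\frac\epsilon2\sqrt{nk}$. By Theorem \ref{t:McD}, $\Gamma(N;0,k)$ is within $\sqrt n\ln n$ of its mean with probability $1-O(n^{-3})$. Finally, Lemma \ref{l:brown} for large $k$ and Lemma \ref{l:chain} for bounded $k$ give, for small $\delta$,
\[
\bigl|\gamma(N;0,k)-2\sigma\sqrt{\rho nk}\bigr|\le\tfrac\epsilon2\sqrt{nk}+O(\sqrt n).
\]
The same argument applies to $-T$, and \eqref{key} follows.

\emph{Part (b).} By the strong law and the Borel--Cantelli lemma, for each $\epsilon>0$ the estimate \eqref{key} holds almost surely for all large $n$. Also $Z_n=O(\sqrt n\ln n)$ almost surely. The difference $N'_n-N_n$ is a sum of $n$ bounded, centred i.i.d.\ variables of variance $v=2\rho(1-\rho)$. Hence $k_n/\sqrt{vn}$ converges in law to $|\zeta|$, and $\limsup k_n/\sqrt{2vn\ln\ln n}=1$ almost surely. Since $\theta=2\sigma\sqrt\rho\,v^{1/4}$ and $\epsilon$ is arbitrary, (b) follows.

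\emph{Part (c).} Take $\epsilon=\sigma\sqrt\rho$ and the corresponding $\delta$. Put $x=9u^2\sqrt n/(\sigma^2\rho)$. If $c$ is small and $1\le u\le cn^{1/4}$, then $x\le\delta n/2$. By Stirling's formula, for large $n$ the event
\[
(\rho-\delta)n\le N_n\le\rho n,\qquad\rho n+x\le N'_n\le\rho n+x+\sqrt n
\]
has probability at least $e^{-C_1u^4}$, where $C_1$ does not depend on $c$. Conditionally on this event, \eqref{key} gives with probability at least $1/2$ that
\[
D_n^+-Z_n\ge\sigma\sqrt{\rho nx}-2\sqrt n\ln n\ge2un^{3/4}.
\]
By Theorem \ref{t:McD}, there is $c_1>0$ with
\[
\prob[Z_n\le-un^{3/4}]\le e^{-c_1u^2\sqrt n}\le e^{-c_1u^4/c^2}.
\]
For small $c$ this is at most $\frac14e^{-C_1u^4}$. Hence $\prob[D_n\ge un^{3/4}]\ge\frac14e^{-C_1u^4}$, which proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{t:3}}

\begin{proof}
\emph{Part (a).} By Alexandrov's theorem \cite[Section 6.4]{EG}, a finite convex function on a Euclidean space has a second order expansion at almost every point. We apply it to $R\mapsto\lambda_R$ on the space of symmetric scoring functions. By homogeneity, the expansion exists at almost every $S$ on the sphere. Since $\lambda$ is Lipschitz, \eqref{dual} then holds for some $\kappa>0$, with $y_0=\langle\nabla\lambda_S,T\rangle$.

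Almost surely, the values of $S$ on the unordered pairs other than $(G,G)$ are linearly independent over $\mathbb Q$. Two alignments with the same $S$-score then contain each unordered pair equally often, so they have the same score for every symmetric $T$.

\emph{Part (b).} By the proof of (a), $T_\pi-ny_0=\langle\Xi_n,T\rangle$ for $\pi\in\nu^*_{n,S}$, where the vector $\Xi_n$ depends only on $S$ and the letters. Choose a nonzero $\phi:\cA^*\to\RR$ with $\phi(G)=0$ and $\expect\phi(X_1)=0$. Scale it so that $F(a,b)=\phi(a)+\phi(b)$ has $|F|_2=1$. Every alignment has $F$-score $\sum_{i\le n}(\phi(X_i)+\phi(Y_i))$, and so $\lambda_{S+tF}=\lambda_S$ for all $t$. Consequently
\[
|\Xi_n|_2\ge|\langle\Xi_n,F\rangle|=\Bigl|\sum_{i=1}^n\bigl(\phi(X_i)+\phi(Y_i)\bigr)\Bigr|.
\]
By rotation invariance, $D_n$ has the law of $|\Xi_n|_2|\langle F,T\rangle|$. Hence
\[
\prob[D_n\le\epsilon\sqrt n]\le\prob\bigl[|\Xi_n|_2\le\sqrt{\epsilon n}\bigr]+\prob\bigl[|\langle F,T\rangle|\le\sqrt\epsilon\bigr],
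\]
and the first claim follows from the central limit theorem.

With positive probability, $\bar S<0$ on all of $\cA^2$. For such $S$ and all nearby scoring functions, the only optimal alignment pairs no letters. Then $T_\pi-ny_0$ is a centred sum of $2n$ bounded independent variables, so $D_n/\sqrt n$ is tight on this event. This proves the second claim.

\emph{Part (c).} Fix $\cB=\{a,b\}$ and let $\chi(R)=R(a,a)+R(b,b)-2R(a,b)$. The $\cB$-counting functions form a nonempty, relatively open subset $\mathcal O$ of the hyperplane $\ker\chi$, and $\sigma>0$ if and only if $\chi(T)\ne0$. We may take $S$ and $T$ to be standard Gaussian instead of uniform, provided that we replace $u$ by $u|T|_2$. Almost surely $\chi(T)\neq0$. Given $T$, write $S=S_0+tT$, where $(S_0,t)\in\ker\chi\times\RR$ has a positive continuous density $p_T$.

Fix $S_0\in\mathcal O$ and $s\in(0,1)$, and let $t=sn^{-1/4}$. By Theorem \ref{t:2}(a), the pair $(S_0,T)$ satisfies \eqref{dual} with some $\kappa>0$. We indicate the scoring functions as arguments. By convexity, any choice of $y_0(S,T)$ satisfies
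\[
y_0(S,T)\le\frac{\lambda_{S_0+2tT}-\lambda_{S_0+tT}}t\le y_0(S_0,T)+\frac{2t}\kappa.
\]
If $\pi$ is $S$-optimal and $\pi'$ is $S_0$-optimal, then $t(T_\pi-T_{\pi'})\ge(S_0)_{\pi'}-(S_0)_\pi\ge0$. Therefore
\[
D_n(S,T)\ge D_n^+(S_0,T)-2n^{3/4}/\kappa.
\]
Let $P_n(T,S_0,s)$ be the probability, over the letters only, that $D_n(S,T)\ge u|T|_2n^{3/4}$. By Theorem \ref{t:2}(b),
\[
\liminf_{n\to\infty}P_n(T,S_0,s)\ge\prob\bigl[\theta|\zeta|^{1/2}>u|T|_2+2/\kappa\bigr]>0.
\]
Substituting $t=sn^{-1/4}$, we find
\[
n^{1/4}\prob\bigl[D_n\ge u|T|_2n^{3/4}\bigr]\ge\expect\int_{\mathcal O}\int_0^1P_n(T,S_0,s)\,p_T(S_0,sn^{-1/4})\,\mathrm ds\,\mathrm dS_0.
\]
By Fatou's lemma, the right-hand side has a positive lower limit.
\end{proof}

\end{document}
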